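\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ch}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}

\title{On the Cost of Sampling Smartphone Applications Uniformly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unicity of a dataset of app lists is estimated from uniform samples of the
$K$-subsets that occur in its records. With $n$ records, the Markov chain of
Achara, Acs and Castelluccia can need $\Omega(n)$ transitions per sample, and
each transition searches the dataset. The best general samplers for a union of
sets make about $n$ membership tests per sample. We give a chain that mixes in
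$\lceil\log_2(1/\xi)\rceil$ transitions on every dataset. For a dataset of total
size $N$, each transition makes only $\mathrm{poly}(K,\log N)$ searches, guided
by an index built in time $N\,\mathrm{poly}(K,\log N)$. As a consequence, if
records have at most $c\log n$ apps, independent samples cost amortized time
$n^{1-\Omega(1/\log c)}\,\mathrm{poly}(K,\log N)\log(1/\xi)$. For records of
logarithmic length this is polynomially below $n$, for every $K$.
\end{abstract}

\section{Introduction}

A few facts about a person are often enough to find that person in a large
dataset. This has been observed for visited locations \cite{Nature13}, and
Achara, Acs and Castelluccia \cite{AAC15} observed it for installed applications
(apps). They measure the risk by \emph{unicity}: among the sets of $K$ apps that
occur in some record, the fraction that occur in only one. There are usually too
many such sets to list, so one has to sample them uniformly.

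The main theorem of \cite{AAC15} says that a Metropolis--Hastings chain gives a
sample with error $\xi$ after $n\ln(1/\xi)/H_1^*$ transitions. Here $n$ is the
number of records and $H_1^*$ is the unicity within the largest record. Every
transition must find the records that contain a given set of apps.

Better bounds follow from general results. Liu's analysis of independence chains
\cite{Liu96} removes the factor $1/H_1^*$. The coverage method of Karp, Luby and
Madras \cite{KLM89} and the union samplers of Aum\"uller et al.\ \cite{AHMPS22}
reduce the whole cost of a sample to $n$ membership tests, up to logarithmic
factors. For estimating the size of a union of black-box sets, the bound of
\cite{KLM89} is optimal \cite{BLNRW25}. Methods that use the structure of subsets
are expensive when $K$ grows. On a record of length $L$, listing takes time
$\binom LK$, and the pairwise independent sampler of Kutzkov and Pagh \cite{KP14}
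takes time about $L^{\lceil K/2\rceil}$. To our knowledge, no sampler with
near-linear preprocessing and time $n^{1-\Omega(1)}$ per sample was known for
general $K$, even for records of length $O(\log n)$.

\medskip\noindent\textbf{Contributions:} Let $N$ be the total size of the
records, and let $\tO$ hide factors polynomial in $K$ and $\log N$.
\begin{itemize}
\item We build, in time $\tO(N)$, an index that estimates in how many ways any
partial sample can be completed (Lemma~\ref{lem:index}). An estimate only needs
to find the first record containing a given set in a few stored lists. This is
the main new ingredient.

\item We use the index to define a chain with uniform stationary distribution
and mixing time at most $\lceil\log_2(1/\xi)\rceil$
(Theorems~\ref{thm:stat} and~\ref{thm:mix}). The number of searches per sample
drops from $n\ln(1/\xi)/H_1^*$ to $O(K^3\log^6N\log(1/\xi))$, for every dataset
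and every $K$.

\item We go below the running time of the general union samplers. For records of
length at most $c\log n$, the amortized time per sample is
$\tO(n^{1-\Omega(1/\log c)}\log(1/\xi))$ (Theorem~\ref{thm:time}). The saving is
polynomial for constant $c$. It is superpolylogarithmic for all record lengths
$2^{o(\sqrt{\log n})}$.
\end{itemize}

\section{Lookups as a measure of sampling cost}

A dataset $D$ consists of $n\ge2$ records $D_u\subseteq\mathbb A$, one for each
user $u$, and $N=\sum_u|D_u|$. As in \cite{AAC15}, a set of $K$ apps is called a
$K$-apps. We write $\Omega^K$ for the family of $K$-apps contained in at least
one record, and $\pi$ for the uniform distribution on $\Omega^K$. The unicity
$H_1$ is the probability under $\pi$ of lying in exactly one record.

We assume that every record has at least $K$ apps, since the others contribute
nothing. After renaming and padding, $\mathbb A=\{1,\dots,m\}$, where $m$ is a
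power of two and $2\le m\le2N$. We write $\log$ for $\log_2$. Real arithmetic and
the generation of a uniform or exponential variable take unit time. A Poisson
variable of mean $\mu$ then takes expected time $O(1+\mu)$.

\begin{definition}[Lookup]
Given a stored list $\Lambda$ of records and a set $y$ of at most $2K$ apps, a
\emph{lookup} returns the first record of $\Lambda$ that contains $y$, or reports
that there is none.
\end{definition}

A lookup can be answered by finding all records that contain $y$ and passing
once over them. A transition of the chain in \cite{AAC15} makes a search of
exactly this kind, so lookups are a common unit for the two chains. We turn to
actual running time in Section~\ref{sec:time}.

\section{Approximating unicity with indexed sampling}

\subsection{Record-based vs.\ index-based proposals}

The chain of \cite{AAC15} proposes a random $K$-subset of a random record. No
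better analysis, and no other weighting of the records, can make such a chain
mix in $o(n)$ steps. To see this, let all records share $K(n+1)-1$ apps, and give
each one private app. Half of $\Omega^K$ contains a private app, but a proposal
contains one with probability only $1/(n+1)$. A chain started on shared apps
therefore needs more than $n/4$ steps to come within distance $1/4$ of $\pi$.

We instead choose the apps of a sample in increasing order, guided by estimates
of the number of completions. A \emph{dyadic interval} is a subset of $\mathbb A$
of the form $\{i2^j+1,\dots,(i+1)2^j\}$. For a dyadic interval $I$, an integer
$1\le k\le K$ and a set $y$ of apps, put
\[
Z_u(k,I)=\{z\subseteq D_u: |z|=k,\ \min z\in I\},\qquad
Z(y,k,I)=\bigcup_{u:\,y\subseteq D_u}Z_u(k,I).
\]
Let $\rho=96(\lceil\log n\rceil+2)$, and let $R$ be the least odd integer with
$R\ge40K\ln(3N)$.

\begin{lemma}[Index]\label{lem:index}
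In expected time $\tO(N)$ one can build lists of records of total length
$\tO(N)$, with a numerical key for each entry, such that the following holds.
For all $k$, $I$ and $|y|\le2K$, the results of $R$ lookups of $y$ determine, in
time $\tO(1)$, a number $\hat Z(y,k,I)\ge0$, and
\begin{enumerate}
\item[(a)] $\hat Z(y,k,I)=0$ if and only if $Z(y,k,I)$ is empty;
\item[(b)] with probability at least $1-N^{-K}$, simultaneously for all such
$y,k,I$,
\[
|Z(y,k,I)|\le\hat Z(y,k,I)\le\rho\,|Z(y,k,I)|.
\]
\end{enumerate}
\end{lemma}

We call the index \emph{good} if the event in (b) occurs. All proofs are given in
the appendices.

The estimate is a minimum of exponential variables, as in Cohen's size estimator
\cite{Cohen97}. Once the records are sorted by their own minima, the minimum over
all records containing $y$ is found by one lookup. The difficulty is that a
record has too many subsets to give each of them a variable. We therefore thin
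the subsets first, consistently across records. For this we use a hash-driven
branching process like the Chosen Path of Christiani and Pagh \cite{CP17}, with
additive hash values as in \cite{ACP10,KP14}. An exchange argument shows that the
thinning has small variance on \emph{every} union of records.

\subsection{Uniform sampling of $K$-apps with the index}

We arrange $\Omega^K$ as the leaves of a tree, which is never stored. A node is a
pair $v=(y,I)$, where $|y|<K$ and $I$ is a dyadic interval lying above all apps
of $y$. It represents the family
\[
\Omega(v)=\{y\cup z: z\in Z(y,K-|y|,I)\}.
\]
These are the members of $\Omega^K$ whose smallest apps form $y$ and whose next
app lies in $I$. The root is $o=(\emptyset,\mathbb A)$.
\begin{itemize}
\item If $|I|>1$, the children of $(y,I)$ are obtained by halving $I$.
\item If $I=\{a\}$ and $|y|<K-1$, the children are the nodes $(y\cup\{a\},J)$,
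where $J$ ranges over the maximal dyadic intervals in $\{a+1,\dots,m\}$.
\item If $I=\{a\}$ and $|y|=K-1$, the node is a leaf, identified with
$y\cup\{a\}$.
\end{itemize}
Nodes with empty $\Omega(v)$ are discarded; Lemma~\ref{lem:index}(a) recognizes
them. The children of an internal node $v$ partition $\Omega(v)$, and there are
at most $\max(2,\log m)$ of them. A path from the root has at most
$h=K(\log m+1)$ nodes. Put $w(v)=1$ at a leaf and $w(v)=\hat Z(y,K-|y|,I)$
elsewhere. All weights are positive, and for a good index
\begin{equation}\label{eq:w}
|\Omega(v)|\le w(v)\le\rho\,|\Omega(v)|\qquad\text{for every node }v.
\end{equation}

That crude counts on such a tree suffice for sampling goes back to Sinclair and
Jerrum \cite{SJ89}. Stored sketches of unions also guide the sampler of Arenas et
al.\ \cite{ACJR21}. Our chain $\ch$, shown in Algorithm~\ref{alg}, is an instance
of the particle Gibbs sampler \cite{ADH10} with Poisson offspring \cite{MNS17}.

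\begin{algorithm}[h]
\caption{Indexed sampling ($\ch$)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the index of $D$, $K$, the number of transitions $t$
\STATE Let $S$ be any $K$-subset of any record, and let $\lambda:=2\rho h$
\FOR{$i=1$ \textbf{to} $t$}
\STATE Place $\mathrm{Poisson}(\lambda)$ particles on the root
\STATE Place one more particle on each node of the path from the root to $S$,
ends included
\STATE Going down level by level, let each particle on an internal node $v$
independently place $\mathrm{Poisson}(w(v')/w(v))$ new particles on each child
$v'$
\STATE Choose uniformly one of the particles on leaves, and let $S$ be its leaf
\STATE Remove all particles
\ENDFOR
\STATE \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:stat}
Whether or not the index is good, $\ch$ is an ergodic Markov chain on $\Omega^K$
with stationary distribution $\pi$.
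\end{theorem}

\paragraph{Convergence of $\ch$.}
The quality of the index thus affects only the speed of the chain. Let $P$ denote
its transition matrix.

\begin{definition}[Mixing time]
For $0<\xi\le1/2$, $\tau_{\ch}(\xi)$ is the least $t$ such that
$P^{t'}(x,\cdot)$ is within total variation distance $\xi$ of $\pi$ for all
$x\in\Omega^K$ and $t'\ge t$.
\end{definition}

\begin{theorem}[Mixing time of $\ch$]\label{thm:mix}
For every dataset, every $K$ and every good index,
\[
\tau_{\ch}(\xi)\le\lceil\log(1/\xi)\rceil .
\]
From any state, a transition makes $O(K^3\log^6N)$ lookups in expectation, and
takes expected time $\tO(1)$ apart from them.
\end{theorem}

\subsection{Computing samples in sublinear time}\label{sec:time}

If lookups are answered by scanning, Theorem~\ref{thm:mix} gives time
$\tO(n\log(1/\xi))$ per sample, which is no better than \cite{KLM89,AHMPS22}.
However, those samplers can spend order $n$ steps on rejected proposals, so
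faster searching alone does not help them. In $\ch$, searching is the only cost
that grows polynomially with $n$. We reduce it by adapting the polynomial method
for orthogonal vectors \cite{AWY15,CW16} to short records over a large universe.

\begin{theorem}[Running time of $\ch$]\label{thm:time}
For every fixed $0<\eta\le1$ there is $\kappa>0$ with the following property. Let
$c\ge2$, possibly depending on $n$. Suppose that all but $n'$ records have at
most $c\log n$ apps, and that the index is good.
\begin{enumerate}
\item[(a)] For every $K$ and $s$, one can draw $s$ independent samples, each
within distance $\xi$ of $\pi$, in expected time
\[
\tO\Big(\big(Nn^{\eta}+s\,(n^{1-\kappa/\log c}+n')\big)\log(1/\xi)\Big).
\]
\item[(b)] If $c$ is fixed and $n'=0$, no amortization is needed. For some
$\gamma=\gamma(c,\eta)>0$, after preprocessing in expected time $\tO(Nn^\eta)$,
each such sample takes expected time $\tO(n^{1-\gamma}\log(1/\xi))$.
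\end{enumerate}
\end{theorem}

Since $K$ is at most the record length, part (a) saves a factor $n^{\Omega(1)}$
for records of length $O(\log n)$. It saves $n^{\Omega(1/\log\log n)}$ for
polylogarithmic length, and $2^{\omega(\sqrt{\log n})}$ for length
$2^{o(\sqrt{\log n})}$. Each of these savings absorbs the factors hidden in
$\tO$. If only the \emph{average} length is at most $2^{\sqrt{\log n}}$, then
$c=4^{\sqrt{\log n}}$ and Markov's inequality give amortized time
$\tO(n2^{-\Omega(\sqrt{\log n})}\log(1/\xi))$.

The theorem matters when listing is too expensive. For example, with records of
length $c\log n$ and $K$ half that length, $\Omega^K$ has at least $n^{c-o(1)}$
members.

\subsection{Computing the estimate}

A sample is unique exactly when looking it up in the list of all records and in
the reversed list returns the same user. These lookups can be batched like the
others. Take $\xi=\varepsilon/2$ and
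$s=\lceil2\varepsilon^{-2}\ln(2/\zeta)\rceil$. Given a good index, Hoeffding's
inequality shows that the fraction of unique samples is within $\varepsilon$ of
$H_1$ with probability at least $1-\zeta$.

\section{Generalization for sub-populations and longer records}

The same index can sample among the users who have a given set $y_0$ of at most
$K$ apps. Call this a \emph{restricted request}. One lookup finds a starting
record or shows that there is none. We then add $y_0$ to every lookup, which runs
$\ch$ on the records containing $y_0$. Lemma~\ref{lem:index} covers sets of size
$2K$, so \eqref{eq:w} and Theorems~\ref{thm:stat}--\ref{thm:time} still hold,
even with a different $y_0$ for each sample.

Two simple reductions indicate why the record length enters
Theorem~\ref{thm:time}. The Orthogonal Vectors conjecture states that for every
$\delta>0$ there is a $c$ for which an orthogonal pair between two sets of $n$
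vectors in $\{0,1\}^{c\log n}$ cannot be detected in randomized time
$O(n^{2-\delta})$. The second reduction is in the style of the clique lower bound
for star queries \cite{DZFK24}.

\begin{proposition}\label{prop}
Let $0<\delta<1$ and $C\ge1$ be constants.
\begin{enumerate}
\item[(a)] Suppose that for every fixed $c$, $n$ restricted requests on records of
length at most $c\log n$ can be served in total time $O(n^{2-\delta})$. Then the
Orthogonal Vectors conjecture is false.
\item[(b)] Suppose that for every fixed $K$, $s$ independent unrestricted samples
with error $\xi$ can be drawn from records of length at most $L$ in total time
$O((N^C+sn^{1-\delta}L^C)\log(1/\xi))$. Then, for some $k$, a $k$-clique in a
graph with $V$ vertices can be detected in randomized time $O(V^{k-1})$, by a
reduction that uses no matrix multiplication.
\end{enumerate}
\end{proposition}

For restricted requests, Theorem~\ref{thm:time} gives total time
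$n^{2-\Omega(1/\log c)}$, which is the form of the best known bound for
orthogonal vectors \cite{AWY15,CW16}. Part (b) is an obstacle only for samplers
that avoid fast matrix multiplication.

\section{Conclusion}

After near-linear preprocessing, a uniform sample of $K$-apps needs a number of
searches that is polylogarithmic in the dataset size and polynomial in $K$. For
short records, this yields independent samples in time polynomially below the
number of users. The results are asymptotic: the hidden factors are large, and we
make no claim about speed on the dataset of \cite{AAC15}. Whether a polynomial
saving is possible for unrestricted sampling from records of arbitrary length
remains open.

\begin{thebibliography}{99}\small
\bibitem{AWY15} A.~Abboud, R.~Williams, H.~Yu. More applications of the polynomial
method to algorithm design. \emph{SODA}, 2015.
\bibitem{AAC15} J.~P. Achara, G.~Acs, C.~Castelluccia. On the unicity of smartphone
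applications. arXiv:1507.07851, 2015.
\bibitem{ACP10} R.~R. Amossen, A.~Campagna, R.~Pagh. Better size estimation for
sparse matrix products. arXiv:1006.4173, 2010.
\bibitem{ADH10} C.~Andrieu, A.~Doucet, R.~Holenstein. Particle Markov chain Monte
Carlo methods. \emph{J. R. Stat. Soc. B} 72, 2010.
\bibitem{ALV18} C.~Andrieu, A.~Lee, M.~Vihola. Uniform ergodicity of the iterated
conditional SMC and geometric ergodicity of particle Gibbs samplers.
\emph{Bernoulli} 24, 2018.
\bibitem{ACJR21} M.~Arenas, L.~A. Croquevielle, R.~Jayaram, C.~Riveros. \#NFA admits
an FPRAS. \emph{J. ACM} 68, 2021.
\bibitem{AHMPS22} M.~Aum\"uller, S.~Har-Peled, S.~Mahabadi, R.~Pagh, F.~Silvestri.
Sampling a near neighbor in high dimensions: who is the fairest of them all?
arXiv:2101.10905, 2021.
\bibitem{BLNRW25} K.~Bringmann, K.~G. Larsen, A.~Nusser, E.~Rotenberg, Y.~Wang.
Approximating Klee's measure problem and a lower bound for union volume
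estimation. \emph{SoCG}, 2025.
\bibitem{Chan17} T.~M. Chan. Orthogonal range searching in moderate dimensions: k-d
trees and range trees strike back. \emph{SoCG}, 2017.
\bibitem{CW16} T.~M. Chan, R.~Williams. Deterministic APSP, orthogonal vectors, and
more. \emph{SODA}, 2016.
\bibitem{CP17} T.~Christiani, R.~Pagh. Set similarity search beyond MinHash.
\emph{STOC}, 2017.
\bibitem{Cohen97} E.~Cohen. Size-estimation framework with applications to
transitive closure and reachability. \emph{J. Comput. Syst. Sci.} 55, 1997.
\bibitem{Cop82} D.~Coppersmith. Rapid multiplication of rectangular matrices.
\emph{SIAM J. Comput.} 11, 1982.
\bibitem{Nature13} Y.-A. de Montjoye, C.~A. Hidalgo, M.~Verleysen, V.~D. Blondel.
Unique in the crowd: the privacy bounds of human mobility. \emph{Sci. Rep.} 3,
2013.
\bibitem{DZFK24} S.~Deep, H.~Zhao, A.~Z. Fan, P.~Koutris. Output-sensitive
conjunctive query evaluation. arXiv:2406.07847, 2024.
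\bibitem{GGKS26} K.~Gajulapalli, A.~Golovnev, S.~King, S.~Saraogi. Online
orthogonal vectors revisited. arXiv:2605.04798, 2026.
\bibitem{KLM89} R.~M. Karp, M.~Luby, N.~Madras. Monte-Carlo approximation
algorithms for enumeration problems. \emph{J. Algorithms} 10, 1989.
\bibitem{KP14} K.~Kutzkov, R.~Pagh. Consistent subset sampling. arXiv:1404.4693,
2014.
\bibitem{LDM15} F.~Lindsten, R.~Douc, E.~Moulines. Uniform ergodicity of the
particle Gibbs sampler. \emph{Scand. J. Stat.} 42, 2015.
\bibitem{Liu96} J.~S. Liu. Metropolized independent sampling with comparisons to
rejection sampling and importance sampling. \emph{Stat. Comput.} 6, 1996.
\bibitem{MNS17} B.~Miasojedow, W.~Niemiro, M.~Startek. Parallel particle MCMC with
Poisson resampling. arXiv:1707.01660, 2017.
\bibitem{SJ89} A.~Sinclair, M.~Jerrum. Approximate counting, uniform generation and
rapidly mixing Markov chains. \emph{Inf. Comput.} 82, 1989.
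\bibitem{Wil14} R.~Williams. New algorithms and lower bounds for circuits with
linear threshold gates. \emph{STOC}, 2014.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:index}}

A \emph{word} is a sequence of distinct apps, and
$(\ell)_j=\ell(\ell-1)\cdots(\ell-j+1)$. We first show that in a union of large
sets, no prefix is too popular.

\begin{lemma}[Exchange]\label{lem:ex}
Let $\mathcal E$ be a family of sets, each of size at least $\ell'\ge d$. Let
$\W$ be the set of words of length $d$ whose letters all lie in one member of
$\mathcal E$, and let $\W_p$ consist of those with prefix $p$. If $p$ has length
$j\le d$, then $|\W_p|\le|\W|/(\ell')_j$.
\end{lemma}

\begin{proof}
By induction, it suffices to show that $(\ell'-j)|\W_{pb}|\le|\W_p|$ whenever $p$
has length $j<d$ and $b$ is an app. For each $z\in\W_{pb}$, fix a set
$E\in\mathcal E$ containing its letters. At least $\ell'-j$ apps $b'\in E$ do not
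occur in $p$. For each of them, apply the transposition of $b$ and $b'$ to all
letters of $z$. The result is a word over $E$ with prefix $pb'$, so it lies in
$\W_p$. It determines $b'$, which is its letter in position $j+1$, and hence it
determines $z$. Thus all these results are distinct.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
For each $k$, we repeat the following construction $R$ times independently. Put
$d=k-1$ and $r=100K$.

\emph{Classes.} For $a\in D_u$, let $E_{u,a}=\{b\in D_u:b>a\}$. Call $(u,a)$
\emph{active} if $|E_{u,a}|\ge d$. Its \emph{class} is then
$\lfloor\log\binom{|E_{u,a}|}{d}\rfloor$. Let $\ell_i$ be the largest $|E_{u,a}|$
among the active pairs of class $i$.

\emph{Tokens.} A \emph{label} is a triple $\sigma=(a,i,t)$, where $a$ is an app,
$i$ is a class and $1\le t\le r$. Take independent uniform numbers in $[0,1)$: a
number $\psi_e(b)$ for each $1\le e\le d$ and each app $b$, and a number
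$\psi'(\sigma,p)$ for each label $\sigma$ and each word $p$ of length less than
$d$. A word $z$ of length $j\le d$ \emph{survives} for $\sigma=(a,i,t)$ if
\begin{equation}\label{eq:test}
\big(\psi_e(z_e)+\psi'(\sigma,z_1\cdots z_{e-1})\big)\bmod1
<\frac1{\ell_i-e+1}\qquad(1\le e\le j).
\end{equation}
The \emph{tokens} of an active pair $(u,a)$ of class $i$ are the pairs
$(\sigma,z)$, where $\sigma=(a,i,t)$ for some $t$, and $z$ is a word of length
$d$ over $E_{u,a}$ that survives for $\sigma$. Such a token has weight
$\binom{\ell_i}{d}/r$. Different users may share a token. Each token receives one
independent exponential \emph{clock}, with rate equal to its weight.

\emph{Lists.} The list for $(k,I)$ consists of the users $u$ with
$Z_u(k,I)\ne\emptyset$, in increasing order of key. The \emph{key} of $u$ is the
least clock of a token of an active pair $(u,a)$ with $a\in I$, or $\infty$ if
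there is no such token.

If a lookup of $y$ in this list finds nothing, put $\hat Z(y,k,I)=0$. Otherwise
let $\theta$ be the key it returns. Let $\hat Z(y,k,I)$ be the larger of $1$ and
the median of $8/\theta$ over the $R$ repetitions. This gives (a).

\emph{Variance.} Fix $y,k,I$ with $Z=Z(y,k,I)\neq\emptyset$, and fix one
repetition. Let $F$ be the set of users whose records contain $y$. For $a\in I$
and a class $i$, let $\mathcal E_{a,i}$ consist of the sets $E_{u,a}$ with
$u\in F$ and $(u,a)$ active of class $i$. Let $W_{a,i}$ be the total weight of the
distinct tokens of these pairs, and put $W=\sum_{a,i}W_{a,i}$.

Consider a nonempty $\mathcal E_{a,i}$. Let $\W$ be its set of words as in
Lemma~\ref{lem:ex}, let $\ell=\ell_i$, and let $\ell'$ be the least size of a
member. Both sizes belong to class $i$, so $(\ell)_d\le2(\ell')_d$. Since
$\ell\ge\ell'$, it follows that $(\ell)_j\le2(\ell')_j$ for all $j\le d$. Hence
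\begin{equation}\label{eq:prefix}
|\W_p|\le2|\W|/(\ell)_j\qquad\text{for every word $p$ of length $j\le d$.}
\end{equation}

The tests \eqref{eq:test} at different positions $e$ use disjoint random
variables. Two different tests at the same position are independent: either they
use different values of $\psi'$, or they use the same value of $\psi'$ and
different values of $\psi_e$. A word of length $d$ therefore survives with
probability $1/(\ell)_d$. Two such words whose longest common prefix has length
$j$ both survive for a given label with probability $(\ell)_j/(\ell)_d^2$. Two
survival events with different labels are independent.

Let $U$ be the number of words of $\W$ that survive for one label $(a,i,t)$. Then
$\E U=|\W|/(\ell)_d$. Pairs with $j=0$ have covariance zero, so
\eqref{eq:prefix} gives
\[
\mathrm{Var}\,U\le\sum_{j=1}^d\frac{(\ell)_j}{(\ell)_d^2}\sum_{|p|=j}|\W_p|^2
\le2d\,(\E U)^2 .
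\]
Now $W_{a,i}$ is $\binom\ell d$ times the average of $r$ uncorrelated copies of
$U$. Thus
\[
\E W_{a,i}=|\W|/d!,\qquad \mathrm{Var}\,W_{a,i}\le(\E W_{a,i})^2/50 .
\]
The standard deviation of a sum is at most the sum of the standard deviations, so
$\mathrm{Var}\,W\le(\E W)^2/50$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Pr\big[\tfrac12\E W\le W\le\tfrac32\E W\big]\ge0.92 .
\end{equation}

\emph{Mean.} Let $Z_a$ consist of the members of $Z$ with minimum $a$. By the
formula above, $\E W_{a,i}$ is the number of members of $Z_a$ supplied by pairs of
class $i$. So each $\E W_{a,i}$ is at most $|Z_a|$, and their sum over $i$ is at
least $|Z_a|$.

If $Z_a\ne\emptyset$, let $i^*$ be the largest class with
$\mathcal E_{a,i^*}\ne\emptyset$. Then $|Z_a|\ge2^{i^*}$. A pair of class at most
$i^*-\lceil\log n\rceil-1$ supplies fewer than $2^{i^*}/n$ sets, so all these
classes together contribute at most $|Z_a|$. There are at most
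$\lceil\log n\rceil+1$ other classes. Summing over $a\in I$,
\begin{equation}\label{eq:mean}
|Z|\le\E W\le(\lceil\log n\rceil+2)\,|Z| .
\end{equation}

\emph{Accuracy.} The lookup returns the least key of a user in $F$. Given the
tokens, $\theta$ is therefore exponential with rate $W$. If $W>0$, then
$1/8\le\theta W\le4$ with probability $e^{-1/8}-e^{-4}>0.86$. Together with
\eqref{eq:cheb} and \eqref{eq:mean}, this shows that with probability greater
than $3/4$,
\[
|Z|\le\E W\le8/\theta\le96\,\E W\le\rho|Z| .
\]
By Hoeffding's inequality, the median lies outside $[|Z|,\rho|Z|]$ with
probability at most $e^{-R/8}\le(3N)^{-5K}$. The number of triples $(y,k,I)$ is at
most $(m+1)^{2K}\cdot K\cdot2m\le(3N)^{2K+2}$. A union bound gives (b).

\emph{Construction time.} Every app lies in $\log m+1$ dyadic intervals, so the
lists have total length at most $KR(\log m+1)N$. The values of $\psi'$ and the
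clocks are drawn at first use and kept in a dictionary. For each user $u$ and
position $e$, store the points $(b,\psi_e(b))$, $b\in D_u$, in a two-dimensional
range tree. This takes time $\tO(N)$ in all.

For an active pair $(u,a)$ and each of its $r$ labels, grow the surviving words
letter by letter. The candidates for letter $e$ are the apps $b>a$ of $D_u$ with
$\psi_e(b)$ in a given cyclic interval. Two range queries report them, with
polylogarithmic overhead. Each reported app either is one of the fewer than $K$
letters already used or gives a new surviving word. The expected number of
surviving words of length $j$ is $(|E_{u,a}|)_j/(\ell_i)_j\le1$. Each pair thus
takes expected time $\tO(1)$. Computing and sorting the keys takes a further
$\tO(N)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stat}}

\paragraph{Poisson populations.}
Fix the index. Let $G_v$ be the random vector, indexed by leaves, that counts the
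descendants of one particle placed on $v$. A particle counts as its own
descendant. Its expected number of descendants on a node $v'$ of the subtree of
$v$ is $w(v')/w(v)$.

Let $X$ be the sum of $\mathrm{Poisson}(\lambda)$ independent copies of $G_o$. For
a leaf $x$ below or equal to $v$, let $Y_{v,x}$ be the sum of independent copies
of $G_{v'}$, one for each node $v'$ on the path from $v$ to $x$. Put
$Y_x=Y_{o,x}$, independent of $X$. The leaf population in a transition from $x$ is
then $X+Y_x$. We write $|X|$ for the sum of the entries of $X$, and
$\alpha=\lambda/w(o)$. The following is the usual spine identity for branching
processes.

\begin{lemma}\label{lem:palm}
For every leaf $x$ and every function $f\ge0$,
$\E[X(x)f(X)]=\alpha\,\E f(X+Y_x)$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be a sum of $\mathrm{Poisson}(\mu)$ independent copies of a
nonnegative vector $G$, and let $G'$ be one more copy. Condition on the number $j$
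of summands, and use symmetry and $j\mu^j/j!=\mu\cdot\mu^{j-1}/(j-1)!$. This gives
\begin{equation}\label{eq:mecke}
\E[\Sigma(x)f(\Sigma)]=\mu\,\E[G'(x)f(\Sigma+G')].
\end{equation}
We claim that for every node $v$ on the path to $x$ and every $f\ge0$,
\begin{equation}\label{eq:spine}
\E[G_v(x)f(G_v)]=\E f(Y_{v,x})/w(v).
\end{equation}
This holds for $v=x$, since $w(x)=1$. Otherwise, let $v'$ be the child of $v$
towards $x$. Only particles placed on $v'$ contribute to $G_v(x)$. Condition on
the descendants through the other children and apply \eqref{eq:mecke}. Then apply
the claim for $v'$, with $G_v$ held fixed:
\[
\E[G_v(x)f(G_v)]=\frac{w(v')}{w(v)}\,\E[G_{v'}(x)f(G_v+G_{v'})]
=\frac{\E f(G_v+Y_{v',x})}{w(v)} .
\]
The summands inside $f$ are independent, so this is \eqref{eq:spine}. The lemma
follows from \eqref{eq:mecke} for $X$ and \eqref{eq:spine} for the root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
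The leaf $x$ carries a particle in every transition from $x$, so the transition is
well defined. Apply Lemma~\ref{lem:palm} to $f(X)=X(x')/|X|$, with $0/0=0$:
\[
P(x,x')=\E\,\frac{(X+Y_x)(x')}{|X+Y_x|}
=\frac1\alpha\,\E\,\frac{X(x)X(x')}{|X|}.
\]
This is symmetric in $x$ and $x'$, so $\pi$ is stationary. It is positive because
all weights are positive, so the chain is ergodic.
\end{proof}

\section{Proof of Theorem~\ref{thm:mix}}

We bound $P$ from below by planting a second path and applying Jensen's
inequality, as is done for other particle Gibbs samplers in \cite{ALV18,LDM15}.

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
By \eqref{eq:w}, $\E|G_v|=|\Omega(v)|/w(v)\le1$, so $\E|Y_x|\le h$. Also
$\E|X|=\alpha|\Omega^K|\ge\lambda/\rho=2h$. Let $Y'_{x'}$ be a copy of $Y_{x'}$
independent of $X$ and $Y_x$. Applying Lemma~\ref{lem:palm} at $x'$, with $Y_x$
held fixed, gives
\[
P(x,x')\ge\E\,\frac{X(x')}{|X|+|Y_x|}
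=\E\,\frac{\alpha}{|X|+|Y_x|+|Y'_{x'}|}
\ge\frac{\alpha}{\alpha|\Omega^K|+2h}\ge\frac{\pi(x')}2 .
\]
Two copies of the chain can therefore be coupled so that, in each step, they move
to a common sample of $\pi$ with probability $1/2$. Once equal, they stay
together. Starting one copy from $\pi$ shows that the distance after $t$ steps is
at most $2^{-t}$.

Each leaf has at most $h$ ancestors, itself included. So the expected number of
descendants of a particle on $v$, over all nodes $v'$ of its subtree, is
\[
\sum_{v'}\frac{w(v')}{w(v)}\le\rho\sum_{v'}\frac{|\Omega(v')|}{|\Omega(v)|}
\le\rho h .
\]
A transition thus creates at most $(\lambda+h)\rho h=O(K^2\log^4N)$ particles in
expectation. Each particle needs the weights of the children of its node. These
take $O(R\log N)=O(K\log^2N)$ lookups and further time $\tO(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}

We use two published results.
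\begin{enumerate}
\item[(F1)] An $M\times\lfloor M^{0.1}\rfloor$ matrix and an
$\lfloor M^{0.1}\rfloor\times M$ matrix, with integer entries of $O(\log M)$ bits,
can be multiplied in time $M^2\log^{O(1)}M$ (\cite{Cop82}; see \cite{Wil14}).
\item[(F2)] For all fixed $c,\eta>0$ there is $\gamma'>0$ such that $p$ vectors in
$\{0,1\}^{c\log p}$ can be preprocessed in time $O(p^{1+\eta})$, after which one
can decide in expected time $O(p^{1-\gamma'})$ whether any of them is orthogonal
to a query (\cite{Chan17}; a deterministic version is in \cite{GGKS26}).
\end{enumerate}
The second step of the next proof is a variant of the technique of
\cite{AWY15,CW16}.

\begin{lemma}[Batched lookups]\label{lem:batch}
Fix $0<\eta\le1$, and choose $0<\kappa<1/4$ with
$3\kappa(3+\log(1/\kappa))\le\eta/40$. Let $c\ge2$ and $\delta=\kappa/\log c$. Let
$\Lambda$ be a list of $p\le n$ records, each with at most $L=c\log n$ apps. Then
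any $q$ lookups in $\Lambda$ can be answered together, without error, in expected
time $\tO(pn^\eta+qn^{1-\delta})$.
\end{lemma}

\begin{proof}
Put $j=\lfloor\delta\log n\rfloor$ and $g=2^j>n^\delta/2$. If $j=0$, scanning is
fast enough, so assume $j\ge1$. Put $B=n^{\eta/40}$ and
$M=\lceil n^{\eta/4}\rceil$, so that $B\le M^{0.1}$. In a set of size at most
$2L$, the number of subsets of size at most $3j$ is at most
\begin{equation}\label{eq:B}
\Big(\frac{2eL}{3j}\Big)^{3j}\le\Big(\frac{2c}{\delta}\Big)^{3\delta\log n}
\le n^{3\kappa(3+\log(1/\kappa))}\le B .
\end{equation}
Here we used that $(2eL/x)^x$ increases for $x\le2L$, and that
$\log(2c/\delta)\le(3+\log(1/\kappa))\log c$. It also follows from \eqref{eq:B}
that $L\le B$ and $g^3\le B$.

\emph{Step 1: reducing the universe.} For a set $T$ of at most $j$ apps, let
$\Lambda[T]$ be the sublist of records containing $T$, and let $p_T$ be its
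length. By \eqref{eq:B}, $\sum_Tp_T\le pB$. If $p_T>0$, let $A_T$ be the set of
apps that lie in more than half of the records of $\Lambda[T]$. Then
$T\subseteq A_T$ and $|A_T|\le2L$. All nonempty sublists and their sets $A_T$ can
be built in time $\tO(pBL)$.

For a query $y$, start with $T=\emptyset$. While $|T|<j$, $p_T>0$ and
$y\not\subseteq A_T$, add an app of $y\setminus A_T$ to $T$. Since $T\subseteq y$,
the answer in $\Lambda[T]$ is the answer in $\Lambda$. Each addition at least
halves $p_T$. If we end with $|T|=j$ or $p_T=0$, we scan the at most $n/g$
remaining records. Otherwise $y\subseteq A_T$, and we queue $y$ at $T$.

\emph{Step 2: answering a queue.} Fix $T$ with $q_T>0$ queued queries. Draw
independent uniform vectors $\phi(a)\in\mathbb F_2^{2j}$ for $a\in A_T$. Say that
$u$ \emph{passes} for $y$ if $\sum_{a\in y\setminus D_u}\phi(a)=0$. A record
containing $y$ always passes. Any other record passes with probability $g^{-2}$.
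For $Q\subseteq A_T$, put
\[
\beta_Q=\sum_{\chi\in\mathbb F_2^{2j}}\ \prod_{a\in Q}
\big((-1)^{\chi\cdot\phi(a)}-1\big).
\]
This integer is divisible by $2^{|Q|}$. By orthogonality of characters,
\[
g^2\,\mathbf 1[u\text{ passes for }y]
=\sum_\chi\prod_{a\in y\setminus D_u}(-1)^{\chi\cdot\phi(a)}
=\sum_{Q\subseteq y\setminus D_u}\beta_Q .
\]
Modulo $2g^3=2^{3j+1}$, the terms with $|Q|>3j$ vanish. Cut $\Lambda[T]$ into
$\lceil p_T/g\rceil$ consecutive groups of at most $g$ records. For each group
$\Gamma$, modulo $2g^3$,
\[
g^2\,|\{u\in\Gamma:u\text{ passes for }y\}|\equiv
\sum_{Q\subseteq A_T,\ |Q|\le3j}\mathbf 1[Q\subseteq y]\cdot
\beta_Q\,|\{u\in\Gamma:Q\cap D_u=\emptyset\}| .
\]
The left side lies in $[0,g^3]$, so the residue determines it. The right side is
an inner product of length at most $B$, between a vector depending on $y$ and a
vector depending on $\Gamma$. After reduction modulo $2g^3$, their entries have
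$O(\log M)$ bits.

All these vectors can be written down in time $\tO(Bg^2+(p_T+q_T)B)$. Applying
(F1) to blocks of $M$ queries and $M$ groups computes all the inner products in
time $\tO((q_T+M)(p_T/g+M))$.

For each query, scan in order the groups that have a passing record, and stop at
the first record containing $y$. The answer is always correct. A group scanned in
vain holds a record that passed without containing $y$, so there are at most
$p_T/g^2$ such groups in expectation. We thus scan at most $p_T/g+g$ records in
expectation.

The queue at $T$ costs $\tO(p_TM^2+q_T(n/g+M))$ in all. Summing over $T$ and
adding Step~1 gives $\tO(pBM^2+q(n/g+M))$. Finally, $BM^2=O(n^\eta)$ and
$n/g+M=O(n^{1-\delta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
(a) Run $s$ independent copies of $\ch$ side by side, for
$\lceil\log(1/\xi)\rceil$ transitions each. Within a transition, all copies
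advance through the tree one level at a time. The lookups of a level are known
once its particles are known, so there are $O(h\log(1/\xi))$ rounds of lookups.

In each round and for each list, apply Lemma~\ref{lem:batch} to the sublist of
records with at most $c\log n$ apps. Scan the at most $n'$ other records for each
query, and return the earlier answer. The lists have total length $\tO(N)$, so a
round of $q$ lookups takes expected time $\tO(Nn^\eta+q(n^{1-\delta}+n'))$. By
Theorem~\ref{thm:mix}, the expected number of lookups over all rounds is
$\tO(s\log(1/\xi))$. This gives the time bound. Since every answer is correct,
batching does not change the joint law of the runs. The outputs are therefore
independent, and each is within distance $\xi$ of $\pi$.

(b) We may assume that $n$ is large enough for $j\ge1$. Build the sublists of
Step~1 once for every list. Cut each $\Lambda[T]$ into consecutive blocks of
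$\lceil\sqrt n\rceil$ records and a shorter remainder. On each full block, apply
(F2) to the indicator vectors of the sets $A_T\setminus D_u$, whose dimension is
at most $4c\log\lceil\sqrt n\rceil$. The preprocessing takes time
$\tO(NB(L+n^{\eta/2}))=\tO(Nn^\eta)$.

A set $y\subseteq A_T$ lies in $D_u$ exactly when it is disjoint from
$A_T\setminus D_u$. Instead of queueing $y$, we query the blocks in order and scan
the first positive block, or the remainder if there is none. A lookup then takes
expected time $\tO(n^{1-\delta}+n^{1-\gamma'/2}+\sqrt n)$, and
Theorem~\ref{thm:mix} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop}}

\begin{proof}
(a) View the two sets of vectors as families $\mathcal X,\mathcal Y$ of subsets of
$\{1,\dots,d\}$. Take $K=d$, a record $\{1,\dots,2d\}\setminus x$ for each
$x\in\mathcal X$, and a request for each $y\in\mathcal Y$. The request $y$ returns
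a sample exactly when some $x$ is disjoint from $y$.

(b) Put $b=\lceil(C+2)/\delta\rceil$, $K=\lceil C(b+1)\rceil$ and $k=K+b$. For each
$b$-clique of the graph, make its common neighbourhood a record, if it has at
least $K$ vertices. This takes time $O(V^{b+1})$, and gives $n\le V^b$, $L\le V$
and $N\le V^{b+1}$. The graph has a $k$-clique exactly when some member of
$\Omega^K$ is a clique. If $n<2$, check this directly in time $O(V^K)$.

Otherwise, draw $10V^K$ samples with $\xi=V^{-K}/2$ and test each one. A fixed
member of $\Omega^K$ has probability at least $V^{-K}/2$ in each draw, so it is
missed with probability at most $e^{-5}$. The sampling takes time
\[
O\big((V^{C(b+1)}+V^{K+b-\delta b+C})\log V\big)=O(V^{k-2}\log V).
\]
Since $K\ge2$, the total time is $O(V^{k-1})$.
\end{proof}

\end{document}
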